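# The Energy Cost of a Completely Monotone Symbol Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajan and Tepedelenlioğlu showed that in white Gaussian noise, the symbol error rate of a constellation of dimension $N\ge2$ equals $\rho^p$ times a completely monotone function of the signal to noise ratio $\rho$, with $p=N/2-1$. The energy cost of a smaller exponent is studied here, for $M$ equiprobable points of any dimension under a peak energy constraint. For $p=0$, the least energy that achieves a fixed error rate of at most $1/4$ is of order $M$, so that square QAM is optimal to within a constant factor. For each fixed $p>1$, it is of order $(\ln M)^2$. For $0<p\le1$, it lies between order $(\ln M)^2$ and $M^{o(1)}$. It is also proved that every sequence of equal-energy codes achieving capacity at a fixed signal to noise ratio has least exponent $(1-o(1))N/2$.

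## I. Introduction

A symbol error rate (SER) that is completely monotone (c.m.) in the signal to noise ratio (SNR) is a positive mixture of decaying exponentials. Its average over a fading channel can then be computed, and compared across channels, through the Laplace transform of the fading law [2]. It is therefore useful to know whether an energy-efficient constellation can have this property, or a weakened form of it.

Rajan and Tepedelenlioğlu [1] proved that for a constellation of dimension $N\ge2$ in additive white Gaussian noise (AWGN),
$$P_{\rm e}(\rho)=\rho^p f_{\rm cm}(\rho),\qquad f_{\rm cm}\ \text{c.m.},\tag{1}$$
with $p=N/2-1$. They observed that a smaller exponent can work: the cube allows $p=0$. They also reported a numerical example with a non-convex SER, and asked how complete monotonicity is related to the geometry when $N>2$. Dulek [3] obtained a similar representation for the probability of correct decision, and showed that the stochastic order built on (1) forces the compared SERs to be equal. Loyka, Kostina and Gagnon [4], [5] proved convexity of the SER for $N\le2$, and gave SNR ranges of convexity and concavity in higher dimensions. None of these works bounds the exponent from below in terms of the size, energy or rate of a constellation.

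In this work, such bounds are obtained for equiprobable constellations, together with examples showing their sharpness. Under a peak energy constraint, a c.m. SER is shown to force the packing bound of the plane, whatever the dimension. A general exponent $p$ forces an energy of order at least $(\ln M)^2/(p+2)$. For every fixed $p>1$, the order $(\ln M)^2$ is attained by a product constellation with randomly selected amplitudes. Finally, the exponent $N/2-1$ is shown to be asymptotically exact for every capacity-achieving sequence of equal-energy codes. The last two lower bounds come from continuing the SER to complex SNR.

Section II collects the analytic tools, and Section III fixes the model. The results appear in Section IV, and their consequence for fading channels in Section V. Section VI concludes, and the longer proofs are in the appendices.

Vectors are in boldface, $\boldsymbol\xi$ is a standard Gaussian vector, $\mathrm i=\sqrt{-1}$, and $\mathcal Q$ is the Gaussian tail function. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

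## II. Mathematical Preliminaries

### A. Complete Monotonicity

A function $f$ on $(0,\infty)$ is c.m. if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. By Bernstein's theorem [6], this holds exactly when $f$ is the Laplace transform of a positive measure on $[0,\infty)$. A nonzero c.m. function is therefore log-convex, and it extends analytically to $\operatorname{Re}z>0$ with $|f(z)|\le f(\operatorname{Re}z)$. Products and finite pointwise limits of c.m. functions are c.m.

Let $\psi(z)=2\mathcal Q(\sqrt{2z})$. Craig's formula [7] states that $\psi(z)=\mathbb E[e^{-zU}]$, where $U$ has density
$$\varphi(v)=\frac1{\pi v\sqrt{v-1}},\qquad v>1.$$
Here $\Pr[U\le2]=1/2$. Moreover, $\psi^2$ is the Laplace transform of $\varphi_2(v)=2\varphi(v)I[v>2]$ [8]. From $\psi'(z)=-e^{-z}/\sqrt{\pi z}$, it follows for $\operatorname{Re}z\ge0$ that
$$|\psi(z)|\le e^{-\operatorname{Re}z}\min(1,|z|^{-1/2}),\qquad |1-\psi(z)|\le2\min(1,|z|^{1/2}).\tag{2}$$

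### B. Harmonic Measure

Let $D$ be a strip, a half-plane, or a half-plane slit along a ray. Let $F$ be bounded and analytic in $D$, and continuous at its finite boundary points. Suppose that the boundary is divided into finitely many intervals $\Gamma_j$, with $\ln|F|\le m_j$ on $\Gamma_j$. The two-constants theorem [9] gives
$$\ln|F(w)|\le\sum_j m_j\,\omega(w,\Gamma_j),\tag{3}$$
where $\omega(w,\cdot)$ is harmonic measure, a probability measure on the boundary. Two cases are needed.

1. In the right half-plane slit along $[b,\infty)$, the slit has measure $(2/\pi)\arcsin(a/b)$ from a point $a\in(0,b)$.
2. In the strip $0<\operatorname{Re}w<B$, the right edge has measure $\operatorname{Re}w/B$, shared equally by its parts above and below $w$. Every boundary interval has positive measure.

## III. System Model

A point is chosen uniformly from $\mathcal S=\{\mathbf s_1,\dots,\mathbf s_M\}\subset\mathbb R^N$ and observed in noise $\mathcal N(\mathbf 0,\mathbf I/\rho)$. The minimum distance detector has SER $P_{\rm e}(\rho)$, and $P_{\rm c}=1-P_{\rm e}$. Except in Proposition 1, it is assumed that
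$$\max_j\|\mathbf s_j\|\le1,\tag{4}$$
so that $\rho$ is the permitted peak symbol energy divided by the noise variance. The source [1] normalizes the average energy instead. With $d_{\min}$ the minimum distance, the union bound gives $P_{\rm e}(\rho)\le M\exp(-\rho d_{\min}^2/8)$.

**Definition 1.** An exponent $p\ge0$ is *admissible* for $\mathcal S$ if $\rho^{-p}P_{\rm e}(\rho)$ is c.m. The least admissible exponent is denoted by $p^*(\mathcal S)$.

Admissibility is unaffected by scaling $\mathcal S$. Every $p\ge p^*$ is admissible, because negative powers of $\rho$ are c.m. The theorem of [1] gives $p^*\le N/2-1$ for $N\ge2$. If $p$ is admissible, Section II-A shows that $P_{\rm c}$ is analytic on the right half-plane, with
$$|P_{\rm c}(z)|\le1+\Big(\frac{|z|}{\operatorname{Re}z}\Big)^p\le2\Big(\frac{|z|}{\operatorname{Re}z}\Big)^p.\tag{5}$$

Since $MP_{\rm c}$ is the integral of the largest of the $M$ output densities,
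$$W(t):=MP_{\rm c}(t^2)=\mathbb E\Big[\exp\max_j\big(t\,\mathbf s_j^{\rm T}\boldsymbol\xi-t^2\|\mathbf s_j\|^2/2\big)\Big].\tag{6}$$
Thus $W(0)=1$ and $W\le M$. The right side is the Wills functional in Vitale's Gaussian form [10]. Mourtada [11] studied it for nonconvex sets, including its behavior under dilation.

## IV. Exponents of Multi-Dimensional Constellations

### A. Completely Monotone Symbol Error Rates

The starting point is an elementary dilation inequality of strong converse type, for which no novelty is claimed.

**Lemma 1.** For $0<t_1\le t_2$,
$$W(t_1)^{t_2/t_1}\le e^{t_2(t_2-t_1)/2}\,W(t_2).\tag{7}$$
In particular, any set of at most $M$ points satisfying (4) has $W(t)\le M^{3/4}$ whenever $t^2\le(\ln M)/2$.

*Proof:* Let $Y=\max_j(\mathbf s_j^{\rm T}\boldsymbol\xi-t_1\|\mathbf s_j\|^2/2)$. By (4), (6) and Jensen's inequality,
$$e^{t_2(t_2-t_1)/2}W(t_2)\ge\mathbb E[e^{t_2Y}]\ge\big(\mathbb E[e^{t_1Y}]\big)^{t_2/t_1}=W(t_1)^{t_2/t_1}.$$
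Taking $t_2=\sqrt{2\ln M}$ and using $W(t_2)\le M$ gives $\ln W(t_1)\le t_1t_2-t_1^2/2$. This is at most $(3/4)\ln M$ when $t_1\le t_2/2$. ∎

**Theorem 1.** Let $\mathcal S$ satisfy (4), in any dimension.

(a) If $P_{\rm e}$ is convex on $(0,\infty)$, then $P_{\rm c}(\rho)\le(1+12\rho)/M$ for $\rho\ge1/4$.

(b) If $P_{\rm e}$ is c.m. and $M\ge5$, then
$$P_{\rm e}(\rho)\ge\Big(1-\frac1M\Big)\exp\Big(-\frac{12\rho}{M-4}\Big)\quad(\rho\ge1/4),\qquad M\le4+\frac{96}{d_{\min}^2}.\tag{8}$$

*Proof:* See Appendix A.

For comparison, square $M$-QAM with unit peak energy has a c.m. SER [1]. It satisfies $P_{\rm e}(\rho)\le2e^{-\rho/(4M)}$ and $d_{\min}^2\ge2/M$. No constellation with a c.m. SER therefore improves on its squared minimum distance by more than a factor of $48M/(M-4)$.

The second inequality in (8) is an explicit necessary condition in the geometric question of [1]. For example, simplex, orthogonal and biorthogonal sets have $d_{\min}^2\ge2$, so their SER is not c.m. when $M>52$. A binary code of length $n$ and Hamming distance $d_{\rm H}$, sent by BPSK, needs $M\le4+24n/d_{\rm H}$. This excludes every hypercube of dimension at least eight.

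A weaker obstruction survives under an average energy constraint.

**Proposition 1.** Suppose that $M^{-1}\sum_j\|\mathbf s_j\|^2\le1$ and that $P_{\rm e}$ is convex on $(0,\infty)$. If $P_{\rm e}(\rho)\le1/2$, then $\rho\ge(\ln M)(\ln M-7)/16$.

*Proof:* See Appendix A.

Under either constraint, then, convexity at all SNR forces the energy per bit to diverge with $M$. This does not conflict with the convexity conjecture of [5] for capacity-achieving codes, which concerns the operating SNR.

### B. Positive Exponents

The next bound applies to every exponent.

**Theorem 2.** Let $\mathcal S$ satisfy (4), with $M>16$ and $p$ admissible. Then
$$P_{\rm e}(\rho)>\frac12\qquad\text{for }\rho\le\frac{(\ln M)^2}{18(p+2)}.\tag{9}$$
Furthermore, for all $\rho>0$,
$$P_{\rm e}(\rho)\ge\frac12\exp\Big(-\frac{25(p+2)^2\rho}{(\ln M)^2}\Big),\qquad d_{\min}\le\frac{15(p+2)}{\ln M}.\tag{10}$$

*Proof:* See Appendix B.

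In other words, a code that works at a bounded peak energy per bit has an exponent growing at least linearly in the number of bits.

The change from $M$ in (8) to $(\ln M)^2$ in (10) is real. The example showing this rests on a finite product of BPSK success probabilities that stays small throughout the right half-plane.

**Lemma 2.** For all sufficiently large odd $K$, there are integers $a_1,\dots,a_{2K-1}\in[1,2K-1]$, with no value occurring more than twice, such that $G(z)=\prod_j(1-\psi(a_jz)/2)$ satisfies
$$|G(z)|\le e^{40\sqrt{\ln K}+7}\quad(\operatorname{Re}z\ge0),\qquad |G(z)|\le3\quad(\operatorname{Re}z\ge K^{-1/4}).\tag{11}$$

*Proof:* See Appendix C.

**Theorem 3.** (a) For each $p>1$ there is $c_p>0$ with the following property. For all sufficiently large odd $K$, some constellation of $M=K2^{2K-1}$ points in $\mathbb R^{2K}$ satisfies (4), has $p$ admissible, and obeys
$$P_{\rm e}(\rho)\le3\exp\big(-c_p\rho/(\ln M)^2\big)\quad\text{for all }\rho>0.$$

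(b) For each $p>0$ and $N\ge2$ there is $c_{p,N}>0$ with the following property. For all sufficiently large $L$, some constellation of $M=L^N$ points in $\mathbb R^N$ satisfies (4), has $p$ admissible, and obeys
$$P_{\rm e}(\rho)\le N\exp\big(-c_{p,N}\,\rho M^{-2/N}\big)\quad\text{for all }\rho>0.$$

*Proof:* See Appendix D.

To summarize, let $\mathcal E_p(M,\epsilon)$ be the infimum of the SNRs at which $P_{\rm e}\le\epsilon$ is attained by a constellation of any dimension that has at least $M$ points, satisfies (4), and has $p$ admissible. Theorems 1–3 and the QAM example give the following.

**Corollary 1.** For $M>16$ and $0<\epsilon\le1/4$, with constants depending only on $p$,
$$\mathcal E_0(M,\epsilon)\asymp M\ln\frac1\epsilon,\qquad \mathcal E_p(M,\epsilon)\asymp(\ln M)^2\ln\frac1\epsilon\quad(p>1).$$
For fixed $0<p\le1$, the ratio $\mathcal E_p(M,\epsilon)/\ln(1/\epsilon)$ is at least a constant times $(\ln M)^2$, and at most $M^{o(1)}$.

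Without a restriction on the exponent, orthogonal signals need only $\rho=4\ln(M/\epsilon)$. Thus a fixed exponent $p>1$ costs a factor of order $\ln M$ in energy at a fixed error rate, while the exponent zero costs a factor of order $M/\ln M$.

### C. Capacity-Achieving Codes

For a code of blocklength $N$ at SNR $P$ per dimension, the operating point is $\rho=NP$, and the capacity is $C=\frac12\ln(1+P)$. Theorem 2 shows that the exponent of a reliable code of positive rate is at least a constant times $N$. Near capacity, the constant can be found exactly.

**Theorem 4.** For every $P>0$ and $0<\delta<1$ there is $\gamma>0$ with the following property. Let $\mathcal S_N\subset\mathbb R^N$ be a sequence of constellations of $M_N$ unit vectors, with
$$p^*(\mathcal S_N)\le(1-\delta)N/2\qquad\text{and}\qquad\ln M_N\ge N(C-\gamma).$$
Then $P_{\rm e}(NP)\to1$ as $N\to\infty$.

Consequently, every sequence of equal-energy codes with $N^{-1}\ln M_N\to C$ and $\limsup P_{\rm e}(NP)<1$ has $p^*(\mathcal S_N)/N\to1/2$.

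*Proof:* See Appendix E.

Such sequences exist for every $P$ [12]. For all of them, whatever their structure, the exponent in [1] can be lowered by at most $o(N)$.

## V. Applications

Two instantaneous SNRs are Laplace transform ordered, written $X_1\le_{\rm Lt}X_2$, if $\mathbb E[e^{-uX_2}]\le\mathbb E[e^{-uX_1}]$ for all $u>0$. For a c.m. SER, the channel $X_2$ then has an average error rate no larger than that of $X_1$ [1], [2]. This guarantee fails for every constellation that exceeds the packing bound of Theorem 1.

**Corollary 2.** If $\mathcal S$ satisfies (4) and $M>4+96/d_{\min}^2$, there are positive random variables $X_1\le_{\rm Lt}X_2$ with equal means such that $\mathbb E[P_{\rm e}(X_1)]<\mathbb E[P_{\rm e}(X_2)]$.

*Proof:* The SER is positive and nonincreasing, but it is not c.m. Hence $(-1)^nP_{\rm e}^{(n)}(x)<0$ for some $n\ge2$ and $x>0$. For small $b>0$, this gives
$$\sum_{j=0}^n(-1)^j\binom njP_{\rm e}(x+jb)<0.$$
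Let $J$ be binomial with parameters $(n,1/2)$. Let $X_1$ and $X_2$ be $x+bJ$ conditioned on $J$ being even and odd, respectively. The last inequality is the asserted comparison, and the means agree because $n\ge2$. Finally,
$$\mathbb E[e^{-uX_1}]-\mathbb E[e^{-uX_2}]=2^{1-n}e^{-ux}(1-e^{-ub})^n\ge0.\qquad∎$$

## VI. Conclusions

For equiprobable constellations under a peak constraint, the energy required by the representation (1) has been determined up to constants for $p=0$ and for each fixed $p>1$. The exponent $N/2-1$ has been shown to be asymptotically exact for equal-energy codes that achieve capacity. Several questions are not settled here: the order of $\mathcal E_p$ for $0<p\le1$, its dependence on large $p$, the corresponding orders under an average energy constraint, and whether Theorem 4 extends to unequal energies.

## Appendix A: Proofs of Theorem 1 and Proposition 1

Let $w=W(1/2)$. If $P_{\rm e}$ is convex, then $MP_{\rm c}$ is concave and tends to $1$ at zero. Hence
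$$MP_{\rm c}(\rho)\le1+4(w-1)\rho\qquad(\rho\ge1/4).\tag{12}$$
In particular, $W(5/2)\le25w-24$. Lemma 1 with $t_1=1/2$ and $t_2=5/2$ now gives
$$w^5\le e^{5/2}(25w-24)\le13(25w-24).$$
At $w=4$, the left side is $1024$ and the last expression is $988$. The left side also has the larger derivative for $w\ge4$. Thus $w<4$, and (12) proves part (a).

If $P_{\rm e}$ is c.m., it is log-convex, with $P_{\rm e}(0+)=1-1/M$. For $\rho\ge1/4$, therefore,
$$\frac{P_{\rm e}(\rho)}{P_{\rm e}(0+)}\ge\Big(\frac{M-w}{M-1}\Big)^{4\rho}\ge\Big(1+\frac3{M-4}\Big)^{-4\rho}\ge e^{-12\rho/(M-4)}.$$
Comparison with the union bound as $\rho\to\infty$ gives $d_{\min}^2/8\le12/(M-4)$. This proves part (b).

For Proposition 1, put $k=\ln M$ and assume $k>7$, since otherwise there is nothing to prove. For $x>0$, divide the points according to whether their energy exceeds $x$. Each point of larger energy contributes at most $1$ to $MP_{\rm c}$. Lemma 1, applied to the remaining points scaled by $x^{-1/2}$, then gives
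$$P_{\rm c}\big(k/(2x)\big)\le\Pr[\|\mathbf s\|^2>x]+M^{-1/4}.$$
If $P_{\rm c}(\rho)\ge1/2$, concavity gives $P_{\rm c}(\rho/v)\ge1/(2v)$ for $v\ge1$. Thus
$$\Pr\big[2\rho\|\mathbf s\|^2/k>v\big]\ge\frac1{2v}-M^{-1/4}.$$
Integrating over $1\le v\le M^{1/4}/2$ yields $2\rho/k\ge(k/4-\ln2-1)/2$. Since $4\ln2+4<7$, the claim follows. ∎

## Appendix B: Proof of Theorem 2

Put $k=\ln M$, and suppose that $P_{\rm c}(\rho_0)\ge1/2$. By Lemma 1, $P_{\rm c}\le e^{-k/4}<1/2$ on $(0,k/2]$, so $\rho_0>k/2$. Set $a=1/(2\rho_0)$ and $b=2/k$, so that $a<b$. Define
$$F(\zeta)=\frac12\Big(\frac a{a+\zeta}\Big)^pP_{\rm c}\Big(\frac1{a+\zeta}\Big),\qquad\operatorname{Re}\zeta\ge0.$$
For $z=1/(a+\zeta)$, one has $|z|/\operatorname{Re}z\le|a+\zeta|/a$. Hence $|F|\le1$ by (5). On the ray $[b,\infty)$, Lemma 1 gives $|F|\le e^{-k/4}$. Also, $F(a)\ge2^{-p-2}$. Applying (3) in the slit half-plane,
$$(p+2)\ln2\ge\frac k4\cdot\frac2\pi\arcsin\frac ab\ge\frac{k^2}{8\pi\rho_0}.$$
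Since $8\pi\ln2<18$, it follows that $\rho_0>\rho_1:=k^2/(18(p+2))$. This proves (9).

The function $f(\rho)=\rho^{-p}P_{\rm e}(\rho)$ is log-convex, and (9) gives $f(\rho_1)/f(\rho_1/2)\ge2^{-p-1}$. The slope of $\ln f$ beyond $\rho_1$ is therefore at least $-2(p+1)(\ln2)/\rho_1$. Consequently,
$$P_{\rm e}(\rho)\ge\tfrac12\exp\big(-2(p+1)(\ln2)\rho/\rho_1\big)$$
for $\rho\ge\rho_1$. The same bound holds for $\rho\le\rho_1$ by (9). As $36\ln2<25$, the first part of (10) follows. The union bound then gives $d_{\min}^2\le200(p+2)^2/k^2$. ∎

## Appendix C: Proof of Lemma 2

The integers are chosen at random so that their mean multiplicities are the coefficients of a Fejér kernel. Stratified sampling keeps the fluctuations bounded at every frequency.

Let $h=-\ln(1-\psi/2)=\sum_{m\ge1}\psi^m/(m2^m)$. This is the Laplace transform of a positive measure $\nu$ of mass $\ln2$. By (2) and the formula for $\psi'$,
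$$|h(z)|\le e^{-\operatorname{Re}z}\min(1,|z|^{-1/2}),\qquad|h'(z)|\le|z|^{-1/2}\qquad(\operatorname{Re}z\ge0).\tag{13}$$
Write $G=e^{-T}$, where $T(z)=\sum_jh(a_jz)$.

*Construction.* Start from the list $1,1,2,2,\dots,K-1,K-1,K$. The intervals
$$I_n=\Big(\frac{n(n-1)}{2K},\frac{n(n+1)}{2K}\Big],\qquad1\le n\le K-1,$$
partition $(0,(K-1)/2]$. For each $l=1,\dots,(K-1)/2$, independently draw a uniform point of $(l-1,l]$. Let $n_l$ be the index of the interval containing it, and replace one copy of $n_l$ in the list by $2K-n_l$.

Since $I_n$ has length $n/K<1$, the value $n$ is drawn at most twice, and $n/K$ times on average. The procedure is thus well defined, and all multiplicities are at most two. The mean multiplicity of each $n\in[1,2K-1]$ is $2-n/K$. Nonnegativity of the Fejér kernel gives, for real $y$,
$$\mathbb E[\operatorname{Re}T(\mathrm iy)]=\int\sum_{n=1}^{2K-1}\Big(2-\frac nK\Big)\cos(nyu)\,\nu(\mathrm du)\ge-\ln2.$$

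*Fluctuations.* Up to a constant, $T(\mathrm iy)$ is the sum of the independent terms
$$h(\mathrm i(2K-n_l)y)-h(\mathrm in_ly).$$
Let $\Delta_l$ be the diameter of the range of the $l$th term. By construction,
$$\sqrt{2K(l-1)}-1<n_l<\sqrt{2Kl}+1.$$
Hence $n_l$ and $2K-n_l$ each vary in an interval of length at most $3\sqrt{K/l}$. For $l\ge2$, both are at least $\sqrt{Kl}/2$. With $\lambda=|y|\sqrt K>0$, (13) gives
$$\Delta_1\le4,\qquad\Delta_l^2\le\frac{72}{\lambda\sqrt l}\min\Big(1,\frac{\lambda^2}l\Big)\quad(l\ge2).$$
Now $\sum_{l\le\lambda^2}l^{-1/2}\le2\lambda$ and $\sum_{l>\lambda^2}l^{-3/2}\le3/\lambda$. Thus $\sum_l\Delta_l^2\le400$ for every $y$, the case $y=0$ being trivial. Hoeffding's inequality [13] yields
$$\Pr[\operatorname{Re}T(\mathrm iy)\le-\ln2-x]\le e^{-x^2/200}.$$

Take $x=40\sqrt{\ln K}$, and apply this bound at all multiples of $K^{-3}$ in $[-K^2,K^2]$. The total failure probability is at most $3K^{-3}$. By (13), each term $h(\mathrm ia_jy)$ varies by at most $2\sqrt2/K$ between adjacent grid points, so $T$ varies by at most $6$. For $|y|>K^2$, (13) gives $|T(\mathrm iy)|\le2$.

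The first bound in (11) therefore holds on the imaginary axis, with probability at least $1-3K^{-3}$. Since $G$ is bounded on the right half-plane, (3) extends it there.

*Large real part.* The smallest replaced value is $n_1$, and
$$\Pr[n_1\le\sqrt K]\le\frac{\sqrt K(\sqrt K+1)}{2K}\le\frac34.$$
Some outcome thus satisfies both the first bound in (11) and $n_1>\sqrt K$. For this outcome, uniformly in $\operatorname{Re}z\ge K^{-1/4}$,
$$\Big|T(z)-2\sum_{n\ge1}h(nz)\Big|\le2\sum_{n>\sqrt K}e^{-nK^{-1/4}}=o(1).$$
Also, $2\sum_{n\ge1}e^{-nzu}=\coth(zu/2)-1$ has real part at least $-1$. Integrating against $\nu$ gives $\operatorname{Re}T(z)\ge-\ln2-o(1)$, which proves the second bound. ∎

## Appendix D: Proof of Theorem 3

Both examples are products of a base constellation with one finely spaced PAM coordinate. The errors in that coordinate supply a positive term that dominates the negative part of the representing function.

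Suppose that $F$ is the Laplace transform of a finite signed measure $m$ on $[0,\infty)$. Then $z^{-p}F(z)$ is the Laplace transform of
$$[F]_p(u)=\frac1{\Gamma(p)}\int_{[0,u)}(u-v)^{p-1}\,m(\mathrm dv).$$
It suffices to prove that $[P_{\rm e}]_p\ge0$.

Let $0<\eta\le1/4$, $L\ge2$ and $\theta=1-1/L$. The $L$-PAM constellation with spacing $2\sqrt{2\eta}$ has success probability
$$g(z)=1-\theta\psi(\eta z)=L^{-1}+\theta\chi(z),\qquad\chi(z):=1-\psi(\eta z).$$
If the base has success probability $G$, the product has
$$P_{\rm e}=(1-g)+g(1-G).$$
Here $[1-g]_p\ge0$. Restricting Craig's formula to the event $U\le2$ shows that
$$[1-g]_p(u)\ge\frac{u^{p-1}}{8\Gamma(p)}\qquad(u\ge1,\ 0<p\le2).$$
For both bases below, $1-G$ is the transform of a finite signed measure on $[1,\infty)$. Hence $[g(1-G)]_p$ vanishes for $u\le1$, and it remains to prove
$$[g(1-G)]_p(u)\ge-\frac{u^{p-1}}{8\Gamma(p)}\qquad(u>1).\tag{14}$$

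*Part (a).* It is enough to treat $1<p\le2$. Take $L=K$ and the base $\prod_j\{\pm\sqrt{2a_j}\}$, whose success probability is the function $G$ of Lemma 2. Put $\alpha=(p-1)/2$. By (2), $|g(z)|\le K^{-1}+2(\eta|z|)^\alpha$.

Invert the Laplace transform along $z=\sigma(1+\mathrm i\tau)$, with $\sigma=1/u<1$. The integral converges absolutely, since $p-\alpha>1$. This gives
$$\begin{aligned}\big|[g(1-G)]_p(u)\big|&\le\frac{e\,u^{p-1}}{2\pi}\int_{-\infty}^\infty\frac{|g(z)|\,|1-G(z)|}{(1+\tau^2)^{p/2}}\,\mathrm d\tau\\&\le A_p\,u^{p-1}\big(K^{-1}+(\eta\sigma)^\alpha\big)\Big(1+\sup_{\operatorname{Re}z=\sigma}|G(z)|\Big),\end{aligned}$$
where $A_p$ depends only on $p$. By (11), the product of the last two factors is at most
$$4(K^{-1}+\eta^\alpha)\quad\text{if }\sigma\ge K^{-1/4},\qquad 2K^{-\alpha/4}\big(1+e^{40\sqrt{\ln K}+7}\big)\quad\text{otherwise}.$$
Choosing $\eta=\eta(p)$ small and then $K$ large proves (14).

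The constellation has $M=K2^{2K-1}$ points and peak energy at most $9K^2\le9(\ln M)^2$. Since multiplicities are at most two, the union bound gives
$$P_{\rm e}(\rho)\le\min\Big(1,\ e^{-\eta\rho}+\sum_{n\ge1}e^{-n\rho}\Big)\le3e^{-\eta\rho}.$$
Scaling to satisfy (4) proves part (a), with $c_p=\eta/9$.

*Part (b).* It is enough to treat $0<p\le1$. Take as base the product of $N-1$ copies of $L$-PAM with spacing $2\sqrt2$. Then $G=(1-\theta\psi)^{N-1}$, and
$$g(1-G)=\frac{(N-1)\theta}L\psi+(N-1)\theta^2\chi\psi+\big(L^{-1}\psi^2+\theta\chi\psi^2\big)\Pi(\psi),\tag{15}$$
where $\Pi$ is a polynomial of degree less than $N$ with coefficients bounded by $2^N$. Let $m_-$ be the negative part of the density whose transform is (15). It is claimed that
$$m_-(v)\le A_Nv^{-3/2}I[v>1],\qquad\beta:=\int m_-(v)\,\mathrm dv\to0\quad(\eta\to0,\ L\to\infty),\tag{16}$$
where $A_N$ depends only on $N$.

The first term of (15) has a nonnegative density. For the second, use
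$$\chi\psi=(z^{-1/2}\chi)(z^{1/2}\psi)=\frac1\pi\Big(\int_0^\eta e^{-zv}v^{-1/2}\mathrm dv\Big)\Big(e^{-z}-\frac12\int_1^\infty e^{-zv}v^{-3/2}\mathrm dv\Big).$$
The negative part of this density is at most $\sqrt\eta\,v^{-3/2}I[v>1]$.

For the third term, note that if $|m(v)|\le Av^{-3/2}I[v>1]$ and $0<r\le1$, then
$$\mathbb E\,|m(v-rU)|\le9Av^{-3/2}I[v>1].$$
For $v\le4$, this follows from $|m|\le A$. For $v>4$, split according to whether $rU\le v/2$, and use the fact that the density of $rU$ at $x>2$ is at most $x^{-3/2}$.

Now $\varphi_2(v)\le v^{-3/2}I[v>1]$. Repeated use of the last bound, with $r=\eta$ and $r=1$, gives the pointwise estimate in (16). The density corresponding to $\chi\psi^2$ is $\varphi_2(v)-\mathbb E[\varphi_2(v-\eta U)]$, which tends to zero in $L^1$ by continuity of translation. Convolution with $\varphi$ does not increase the $L^1$ norm. This completes the proof of (16).

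In $\int_0^u(u-v)^{p-1}m_-(v)\,\mathrm dv$, the range $v\le u/2$ contributes at most $2\beta u^{p-1}$. The remaining range contributes at most
$$\min\big(3A_Nu^{p-3/2}/p,\ (A_N/p+1)\beta^p\big),$$
where the second estimate comes from splitting at $u-v=\beta$. The first estimate is below $u^{p-1}/16$ for $u\ge u_0(p,N)$. The second is below $u^{p-1}/16$ on $(1,u_0]$ once $\beta$ is small. Thus (14) holds for some $\eta=\eta(p,N)$ and all large $L$.

The peak energy is at most $2NL^2$, and $P_{\rm e}(\rho)\le Ne^{-\eta\rho}$. Scaling proves part (b), with $c_{p,N}=\eta/(2N)$. ∎

## Appendix E: Proof of Theorem 4

The SER at complex SNR is first identified with a complex moment of the largest likelihood ratio. A small exponent makes this moment exponentially small far from the real axis, and (3) carries the smallness back to the real axis.

Write $M=M_N$ and $p=p^*(\mathcal S_N)$. The constant $\gamma$ will be at most $1$, so that $\ln M\ge N(C-1)$. Let $f_j$ be the density of $\mathcal N(\sqrt{NP}\,\mathbf s_j,\mathbf I)$, and let $f_0$ be that of $\mathcal N(\mathbf 0,(1+P)\mathbf I)$. Define
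$$\Lambda=\frac1M\max_{1\le j\le M}\frac{f_j}{f_0},\qquad H(w)=\int f_0\,\Lambda^w\,\mathrm d\mathbf y\qquad(\operatorname{Re}w\ge0).$$
Since $\|\mathbf s_j\|=1$,
$$\ln\frac{f_j(\mathbf y)}{f_0(\mathbf y)}=NC-\frac{NP}2+\sqrt{NP}\,\mathbf s_j^{\rm T}\mathbf y-\frac{P\|\mathbf y\|^2}{2(1+P)}.\tag{17}$$
Thus $\Lambda$ is positive and bounded. On each strip $0\le\operatorname{Re}w\le B$, the function $H$ is therefore bounded, continuous, and analytic in the interior. Moreover,
$$|H(\mathrm iy)|\le1,\qquad|H(1+\mathrm iy)|\le H(1)=P_{\rm c}(NP)\le1.\tag{18}$$

For real $w>0$, substitute $\mathbf y=\sqrt{(1+P)/(1+Pw)}\,\boldsymbol\xi$, and use (17) and (6). The result is
$$H(w)=M^{1-w}e^{NCw}(1+Pw)^{-N/2}\,e^{(z(w)-NPw)/2}\,P_{\rm c}(z(w)),\tag{19}$$
where
$$z(w)=\frac{NP(1+P)w^2}{1+Pw}=\frac{N(1+P)}P\Big(Pw-1+\frac1{1+Pw}\Big).$$
The last expression has positive real part when $\operatorname{Re}w>1/P$. Hence (19) holds throughout that half-plane, by analytic continuation.

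Put $B=2+2/P$. On the line $\operatorname{Re}w=B$,
$$\frac{N(1+P)}P\le\operatorname{Re}z(w)\le N(1+P)B,\qquad|z(w)|\le\frac{N(1+P)}P|1+Pw|.$$
By (5), $|P_{\rm c}(z(w))|\le2|1+Pw|^p$. Also, $M^{1-B}e^{NCB}\le e^{N(C+B-1)}$. Since $p\le(1-\delta)N/2$, (19) gives
$$|H(w)|\le e^{AN}|1+Pw|^{-\delta N/2}\qquad(\operatorname{Re}w=B),$$
with $A$ depending only on $P$.

Apply (3) in the strip $0<\operatorname{Re}w<B$, at a point $1+\mathrm iy$ with $P|y|\ge1$. The right edge has harmonic measure $1/B$. On a part of it of measure $1/(2B)$, one has $|1+Pw|\ge P|y|$. Together with (18), this yields
$$\ln|H(1+\mathrm iy)|\le\frac NB\Big(A-\frac\delta4\ln(P|y|)\Big).$$
The right side is at most $-N$ for $|y|\ge Y$, where $Y$ depends only on $P$ and $\delta$.

Next, let $\kappa\in(0,1)$ be the harmonic measure of $\{1+\mathrm iy:|y|\ge Y\}$ from the point $1/2$, in the strip $0<\operatorname{Re}w<1$. It too depends only on $P$ and $\delta$. By (3) and (18),
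$$H(1/2)\le e^{-\kappa N}.$$

The rest is the usual threshold argument for a strong converse. Splitting $\int f_0\Lambda$ at $\Lambda=e^{\kappa N}$ gives
$$P_{\rm c}(NP)\le e^{\kappa N/2}H(1/2)+\frac1M\sum_{j=1}^M\Pr_{f_j}\Big[\ln\frac{f_j}{f_0}>\ln M+\kappa N\Big].$$
The first term is at most $e^{-\kappa N/2}$. Under $f_j$, the variable (17) has mean $NC$ and variance $O(N)$, and its law does not depend on $j$. With $\gamma=\kappa/2$, the threshold exceeds the mean by at least $\kappa N/2$. Chebyshev's inequality shows that the second term tends to zero, which proves the first assertion.

For a capacity-achieving sequence, apply this assertion along subsequences. It excludes $\liminf p^*(\mathcal S_N)/N<1/2$, and the matching upper bound is the theorem of [1]. ∎
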